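# Tight Communication Lower Bounds for Welfare Maximization with Nearly Submodular Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize how well welfare can be approximated in a combinatorial auction with a fixed number of nearly submodular bidders who may be asked arbitrary questions. A valuation is $a$-submodular if acquiring other items can raise the marginal value of an item by at most a factor of $a$. Let $\gamma(k,a)$ be the integrality gap of the configuration LP for $k$ such bidders.

We prove that for any fixed $k\ge2$, $a>1$ and $\beta>0$, a randomized $(\gamma(k,a)+\beta)$-approximation on $m$ items requires $2^{\Omega(m)}$ bits of communication. The ratio $\gamma(k,a)-\beta$ is achievable with polynomially many demand queries. Hence, for these valuations, no type of query gives a better worst-case ratio than item prices do. As $a\downarrow1$, the threshold converges to the integrality gap for submodular bidders. The lower bound does not cover $a=1$ itself.

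The proof converts an arbitrary integrality gap instance into an unconditional communication lower bound.

## 1 Introduction

A combinatorial auction divides $m$ items among $k$ bidders. Bidder $i$ has a monotone valuation $v_i$ on bundles, with $v_i(\emptyset)=0$. We seek disjoint bundles $S_1,\dots,S_k$ of large welfare $\sum_i v_i(S_i)$, and write $\mathrm{OPT}(v)$ for the maximum. What can be achieved depends on what the bidders may be asked.

- **Value queries** ask for $v_i(S)$.
- **Demand queries** post a price for each item and ask for a bundle of maximum profit.
- **General queries** ask a bidder anything. Formally, the bidders run a randomized protocol on a shared blackboard, and we count the bits written in the worst case.

An $\alpha$-approximation must have expected welfare at least $\alpha\cdot\mathrm{OPT}(v)$ on every instance.

For submodular bidders, the first model is understood. Mirrokni, Schapira and Vondrák [12] proved that beating $1-(1-1/k)^k$ takes exponentially many value queries, so the $(1-1/e)$-approximation of [21] is optimal. They left open the corresponding question for the two stronger models.

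Algorithms in those models are typically based on the *configuration LP*. This relaxation gives each bidder a distribution over bundles, so that each item is used at most once in expectation, and maximizes the total expected value. We denote its optimum by $\mathrm{LP}(v)$. It can be solved with polynomially many demand queries [3, 14].

Feige and Vondrák [9] rounded the LP to beat $1-1/e$, and Wu and Liu [23] recently reached $0.644$. In the other direction, Dobzinski and Vondrák [5] showed that beating $1-\frac1{2e}\approx0.816$, or $17/18$ for two bidders, requires exponential communication. These bounds are weaker than the known integrality gaps of about $0.782$ and $5/6$, respectively [9]. This leaves room for queries that outperform the LP. General queries are indeed exponentially stronger than demand queries on some classes of valuations [15].

We show that this room disappears once decreasing marginal utility is relaxed by an arbitrarily small factor. Write $v(e\mid S)=v(S\cup\{e\})-v(S)$. Following Lehmann, Lehmann and Nisan [11], call $v$ *$a$-submodular* if

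$$v(e\mid T)\le a\cdot v(e\mid S)\qquad\text{whenever } S\subseteq T \text{ and } e\notin T .$$

Submodularity is the case $a=1$; see [19] for a broader study of welfare guarantees under perturbed valuations. Let $\gamma(k,a)$ be the infimum of $\mathrm{OPT}(v)/\mathrm{LP}(v)$ over all instances with $k$ bidders whose valuations are $a$-submodular.

**Theorem:** For any fixed $k\ge2$, $a>1$ and $\beta>0$, a $(\gamma(k,a)+\beta)$-approximation for $k$ bidders with $a$-submodular valuations requires $2^{\Omega(m)}$ bits of communication.

Communication bounds that match the configuration LP were known for general, subadditive and fractionally subadditive valuations [13, 4, 8, 7]. In each of those cases the gap has a simple formula, and the hard instance is tailored to it. We do not know the value of $\gamma(k,a)$, and our reduction accepts any gap instance. In this respect the theorem resembles Raghavendra's theorem for constraint satisfaction [17], but it needs no complexity assumption.

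The theorem also gives explicit bounds. For every fixed $a>1$, it replaces the constants $17/18$ and $0.816$ inherited from [5] by $5/6$ and about $0.782$. Any better gap instance will improve these automatically.

**Theorem:** For any fixed $k\ge2$, $a>1$ and $\beta>0$, polynomially many demand queries give a $(\gamma(k,a)-\beta)$-approximation for $k$ bidders with $a$-submodular valuations, provided values have polynomial bit length. Moreover, $\gamma(k,a)\to\gamma(k,1)$ as $a\downarrow1$.

This is the easy direction, and it shows that the lower bound is tight. For exactly submodular bidders the question remains open. Our results say that a subexponential protocol which beats the integrality gap $\gamma(k,1)$ on such bidders must lose its entire advantage on $(1+\epsilon)$-submodular bidders, for every fixed $\epsilon>0$.

## 2 General-Query Complexity of Nearly Submodular Welfare Maximization

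This section derives the lower bound from a construction of valuations, which is carried out in Section 3.

**Theorem 2.1.** *Fix $k\ge2$, $a>1$ and $\beta>0$. Every randomized $(\gamma(k,a)+\beta)$-approximation protocol for $k$ bidders with $a$-submodular valuations uses $2^{\Omega(m)}$ bits. This holds even if all values have $O(\log m)$ bits.*

Every submodular valuation is $a$-submodular, so $\gamma(k,a)\le\gamma(k,1)$. Together with $\gamma(2,1)\le5/6$ [9], this gives the following.

**Corollary 2.2.** *Fix $a>1$ and $\beta>0$. With $a$-submodular valuations, exponential communication is needed for a $(5/6+\beta)$-approximation for two bidders, and for an $(\inf_k\gamma(k,1)+\beta)$-approximation for arbitrarily many bidders.*

We start from a gap instance and, as in [12, 22], replace each item by many copies. As in [13], we then fix exponentially many random allocations of the copies. For each of these allocations, a bidder holds a private number that determines how she evaluates bundles correlated with it.

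If the bidders' numbers nearly agree for every allocation, the welfare cannot noticeably exceed the integral optimum of the gap instance. If they form a prescribed pattern for a single allocation, that allocation attains nearly the LP value. The underlying communication problem is therefore the following.

Fix an integer $H$ and a target $(u_1,\dots,u_k)\in\{0,\dots,H\}^k$ with two entries that differ by at least $2$. Player $i$ holds $z_i\in\{0,\dots,H\}^N$. Call the input

- *planted* if $(z_{1j},\dots,z_{kj})=(u_1,\dots,u_k)$ for some $j$;
- *close* if $|z_{ij}-z_{i'j}|\le1$ for all $i,i',j$.

This is a $k$-party form of the gap $\ell_\infty$ problem, and we bound it by the information method of Bar-Yossef et al. [2].

**Lemma 2.3.** *Distinguishing planted from close inputs with error at most $1/3$ requires $\Omega(N/(kH)^5)$ bits.*

*Proof.* Consider a protocol that uses $c$ bits, and let $\Pi$ be its transcript, including the public coins. For each $j$ independently, pick a uniform pair $(i_j,w_j)\in[k]\times\{0,\dots,H-1\}$ and a uniform bit $b_j$. In coordinate $j$, give $w_j+b_j$ to player $i_j$ and $w_j$ to everyone else.

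Let $W$ list the pairs. By independence, $\sum_j I(b_j;\Pi\mid W)\le c$. So we can fix $j$ and the pairs of all other coordinates such that, for every value of $(i_j,w_j)$, the transcript carries at most $kHc/N$ bits of information about $b_j$.

Each remaining bit concerns one player, who can draw it privately. We obtain a protocol whose input $x\in\{0,\dots,H\}^k$ is placed in coordinate $j$. Its transcript distribution has the form $\Pi_x(\pi)=q_0(\pi)\prod_i q_i(x_i,\pi)$.

Put $d_{i,w}(\pi)=\bigl(1-q_i(w+1,\pi)/q_i(w,\pi)\bigr)_+$, or $0$ if the denominator vanishes. The mean of $d_{i,w}$ under $\Pi_{w\mathbf 1}$ is the total variation distance between $\Pi_{w\mathbf 1}$ and $\Pi_{w\mathbf 1+\mathbf e_i}$. By Pinsker's inequality, it is at most $\epsilon=\sqrt{2kHc/N}$.

Pointwise, $\Pi_{(w+1)\mathbf 1}\ge\Pi_{w\mathbf 1}\cdot(1-\sum_i d_{i,w})$, so these two distributions are within distance $k\epsilon$. Hence the mean of $d_{i,w}$ under $\Pi_{\mathbf 0}$ is at most $(1+wk)\epsilon\le kH\epsilon$. For the target $u$ we have $\Pi_u\ge\Pi_{\mathbf 0}\cdot(1-\sum_{i,w}d_{i,w})$, so $\Pi_u$ is within distance $(kH)^2\epsilon$ of $\Pi_{\mathbf 0}$.

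The choice $x=\mathbf 0$ always produces a close input, and $x=u$ a planted one. Thus $(kH)^2\epsilon\ge1/3$. $\square$

The main work is in the next lemma.

**Lemma 2.4.** *Let $a>1$ and $\zeta>0$, and let $f_1,\dots,f_k$ be $a$-submodular valuations on $n$ items. There are constants $H,s_0$ and a target such that the following holds for every large multiple $s$ of $s_0$. For some $N=2^{\Omega(s)}$, there are $a$-submodular valuations $v_{i,z}$, indexed by $i\in[k]$ and $z\in\{0,\dots,H\}^N$, on a common set of at most $ns$ items, such that*

- *if $(z_1,\dots,z_k)$ is planted, then $\mathrm{OPT}(v_{1,z_1},\dots,v_{k,z_k})\ge(\mathrm{LP}(f)-\zeta)s$;*
- *if $(z_1,\dots,z_k)$ is close, then $\mathrm{OPT}(v_{1,z_1},\dots,v_{k,z_k})\le(\mathrm{OPT}(f)+\zeta)s$.*

*All values are $O(s)$ and are multiples of a fixed rational constant.*

*Proof of Theorem 2.1.* Write $\gamma=\gamma(k,a)$. Choose $f$ with $\mathrm{OPT}(f)<(\gamma+\beta)\mathrm{LP}(f)$, and then $\zeta$ with $(\gamma+\beta)(\mathrm{LP}(f)-\zeta)\ge\mathrm{OPT}(f)+3\zeta$. Apply Lemma 2.4 with the largest admissible $s\le m/n$, and pad with worthless items.

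Player $i$ builds $v_{i,z_i}$ from her own input. The players run the approximation protocol and announce the values of their bundles. On a close input, the sum is always at most $(\mathrm{OPT}(f)+\zeta)s$. On a planted input, the sum is $O(s)$ and has mean at least $(\mathrm{OPT}(f)+3\zeta)s$, so it exceeds $(\mathrm{OPT}(f)+2\zeta)s$ with constant probability. A constant number of repetitions separates the two cases, and Lemma 2.3 applies. $\square$

## 3 Construction of the Valuations

We now prove Lemma 2.4. Every bundle will be modeled by functions on the product space $[k]^N$. These models yield proposed marginal values that satisfy the required inequalities exactly, but need not be the marginals of any set function. The last step finds a set function whose marginals are uniformly close to the proposed ones.

Scale the gap instance so that $f_i\le1$, and identify its items with $[n]$. Let $F_i:[0,1]^n\to[0,1]$ be the multilinear extension of $f_i$. Each derivative $\partial_bF_i$ lies in $[0,1]$, does not depend on coordinate $b$, and is $1$-Lipschitz in every other coordinate. By coupling the random sets,

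$$\partial_bF_i(\alpha')\le a\,\partial_bF_i(\alpha)\qquad\text{whenever }\alpha\le\alpha'. \tag{1}$$

Let $\sigma=1/L$ for a large integer $L$. Constants hidden in $O(\sigma)$ depend only on $k$, $n$ and $a$.

**The distributions.** Take an optimal LP solution in which bidder $i$ gets item $b$ with probability $x_{ib}$. By monotonicity we may assume $\sum_i x_{ib}=1$.

Define a distribution $\nu_i$ on allocations $\omega\in[k]^n$ as follows. Draw the bundle of bidder $i$ from the LP solution. Give each remaining item $b$ to bidder $i'\ne i$ with probability $x_{i'b}/(1-x_{ib})$. Finally, with probability $\sigma$, replace the whole allocation by a uniformly random one. The law $\mu_b$ of $\omega_b$ is then the same under all the $\nu_i$, and its probabilities are at least $\mu_{\min}=\sigma/k$.

For a large integer $H'$, put $H=(k-1)H'$ and $u_i=(i-1)H'$. Define $\nu^{(0)},\dots,\nu^{(H)}$ by setting $\nu^{(u_i)}=\nu_i$ and interpolating linearly. These distributions all have marginals $\mu_b$, and consecutive ones are within $2/H'$ in $\ell_1$.

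A vector $z\in\{0,\dots,H\}^N$ defines random points $y^1,\dots,y^n\in[k]^N$. For each $j$ independently, draw $(y^1_j,\dots,y^n_j)$ from $\nu^{(z_j)}$. Then resample each entry $y^b_j$ from $\mu_b$, independently with probability $\sigma$. We write $\mathbb E_z$ for the expectation. Note that $y^b$ has law $\mu_b^N$ for every $z$.

For a function $g$ associated with item $b$, means and $L_2$ norms refer to $\mu_b^N$. A *$J$-junta* is a function that depends only on the coordinates in $J$. Let $\mathcal T$ be the operator that resamples each coordinate with probability $\sigma$, and let $\mathrm{Inf}(g)=\sum_j\mathbb E\,\mathrm{Var}_j(g)$. In the orthogonal decomposition $g=\sum_{R\subseteq[N]}g_R$, we have $\mathcal Tg=\sum_R(1-\sigma)^{|R|}g_R$ and $\mathrm{Inf}(g)=\sum_R|R|\,\|g_R\|^2$.

We use two standard facts about product spaces [16, Chapter 10]. Their constants do not depend on $N$.

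- *Hypercontractivity.* There is $\kappa>0$, depending only on $\sigma$ and $\mu_{\min}$, such that $\|\mathcal Tg\|^2\le(\mathbb Eg)^{1+\kappa}$ for every $[0,1]$-valued $g$.
- *Friedgut's theorem* [10]. A $\{0,1\}$-valued $h$ with $\mathrm{Inf}(h)\le I$ is within $L_1$ distance $\delta$ of a $\{0,1\}$-valued function of at most $d(I,\delta,\mu_{\min})$ coordinates.

**Lemma 3.1.** *Let $g_1,\dots,g_n$ take values in $[0,1]$.*

1. *If $b\ne c$ and $\mathbb Eg_b,\mathbb Eg_c\le r$, then $\mathbb E_z[g_b(y^b)g_c(y^c)]\le r^{1+\kappa}$.*
2. *If $H'$ is large enough in terms of $k,n,\sigma$, then the expectations of $F_i(g_1(y^1),\dots,g_n(y^n))$ under $z$ and $z'$ differ by at most $\sigma$ whenever $\|z-z'\|_\infty\le1$.*

*Proof.* Averaging over the resampling step replaces each $g_b$ by $\mathcal Tg_b$. Part 1 now follows from Cauchy–Schwarz and hypercontractivity.

For part 2, $F_i$ is a combination of $2^n$ products with coefficients in $[0,1]$. So it suffices to treat one product $\prod_b\mathcal Tg_b$ of $[0,1]$-valued functions. Change $z$ to $z'$ one coordinate at a time. When changing coordinate $j$, condition on all other coordinates and split each factor into its mean and its deviation from the mean.

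Terms containing at most one deviation keep their expectation, because the marginals agree. Every other term is at most $\sum_b\mathrm{Var}_j(\mathcal Tg_b)/\mu_{\min}$ in absolute value. The total change is therefore at most

$$\frac{2}{H'}\cdot\frac{2^n}{\mu_{\min}}\sum_b\mathrm{Inf}(\mathcal Tg_b).$$

Finally, $\mathrm{Inf}(\mathcal Tg_b)\le\max_d d(1-\sigma)^{2d}\le1/\sigma$. $\square$

**The items.** Item $b$ is replaced by a set $X_b$ of copies, and $X=\bigcup_bX_b$. Each $e\in X$ carries a label $x(e)\in[k]^N$. A *$J$-cell* is a subset of $[k]^N$ obtained by fixing the coordinates in $J$.

Call $X$ a *$K$-sample* if, for every $b$ and every $J$-cell $Q$ with $|J|\le K$, the number of items of $X_b$ labeled in $Q$ is between $(1-2\sigma)s\mu_b^N(Q)$ and $s\mu_b^N(Q)$.

For constant $K$ and large $s$, a $K$-sample exists with $N=2^{\Omega(s)}$. Indeed, draw $\lfloor(1-\sigma)s\rfloor$ independent labels from each $\mu_b^N$. There are at most $n(kN+1)^K$ conditions, and by the Chernoff bound each fails with probability $2^{-\Omega(s)}$.

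For $S\subseteq X_b$, define the *density* $S^J$ as follows. On a $J$-cell $Q$, it equals the number of items of $S$ labeled in $Q$, divided by $s\mu_b^N(Q)$. Thus $S^J$ is a $J$-junta, and $0\le S^J\le1$ when $|J|\le K$. For $J\subseteq I$, it is the conditional expectation of $S^I$. Also,

$$\sum_{e\in S}g(x(e))=s\,\mathbb E[S^Jg]\qquad\text{for every $J$-junta } g. \tag{2}$$

We would like to model $S$ by $S^J$, where $J$ consists of the coordinates that matter for $S$. But $J$ changes with $S$, so this model is not monotone in $S$. The next lemma provides a substitute that is monotone at every point.

**Lemma 3.2.** *For every $\eta\in(0,1)$ there are constants $K,M,C$, independent of $N$ and $s$, with the following property. For any $K$-sample, there are maps $A_1,\dots,A_M$ that assign a function $A_tS:[k]^N\to[0,1]$ to each subset $S$ of each $X_b$, such that:*

1. *$A_tS\le A_tT+C|S\setminus T|/s$ pointwise, for all $S,T\subseteq X_b$. In particular, $A_t$ is monotone.*
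2. *For any family of at most $kn$ such subsets and any $j\in[N]$, there are sets $J_1,\dots,J_M$, each containing $j$ and of size at most $K$, such that every $S$ in the family satisfies $|A_tS-S^{J_t}|\le w_{t,S}$ pointwise. Here $w_{t,S}$ is a $J_t$-junta, and $\frac1M\sum_t\mathbb E\,w_{t,S}\le\eta$.*

*Proof.* Put $\rho=\eta/7$. We first build one map for a given parameter $\tau>0$, using the total variation denoising of Rudin, Osher and Fatemi [20].

Let $V_j(g)=\mathbb E|g(x)-g(x')|$, where $x'$ is $x$ with coordinate $j$ resampled. Let $V_J=\sum_{j\in J}V_j$ and $V=V_{[N]}$. Define $Pg$ as the unique minimizer of

$$\mathcal E_g(\phi)=\tfrac12\|\phi-g\|^2+\tau V(\phi).$$

The map $P$ commutes with negation and with adding constants. As the proximal map of a convex function, it satisfies $\|Pg-Pg'\|\le\|g-g'\|$.

Suppose that $g$ is a $J$-junta, and let $\mathcal E^J_g$ be the same energy with $V_J$ in place of $V$. Averaging over the coordinates outside $J$ does not increase $\mathcal E^J_g$, so its minimizer is a $J$-junta. Since $\mathcal E_g\ge\mathcal E_g^J$, with equality on $J$-juntas, this minimizer is $Pg$. If also $0\le g\le1$, then comparing with $\phi=g$ gives

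$$\|Pg-g\|^2\le2\tau|J|. \tag{3}$$

**Claim.**

1. *If $g'$ is a $J$-junta and $\mathbb E[(g-g')h]\le\tau V_{[N]\setminus J}(h)$ for all $h\ge0$, then $Pg\le Pg'$. In particular, taking $J=[N]$, the map $P$ is monotone.*
2. *There are $d$ and $\delta>0$, independent of the number of coordinates, with the following property. If $0\le g\le1$ and $|\mathbb E[g\mid x_R]-\mathbb Eg|\le\delta$ everywhere for all $|R|\le d$, then $|\mathbb E[(g-\mathbb Eg)h]|\le\rho\,\mathbb Eh+\tau V(h)$ for all $h\ge0$.*
3. *There is a constant $K'$ such that, if $K\ge K'$, every $S\subseteq X_b$ has a set $J(S)$ of size at most $K'$ and $J(S)$-juntas $\underline S,\overline S$ with $\|\overline S-\underline S\|\le3\rho$ and*
$$\underline S\le PS^I\le\overline S\qquad\text{for all } I\supseteq J(S)\text{ with }|I|\le K.$$

**1.** Let $\phi=Pg$, $\phi'=Pg'$ and $h=(\phi-\phi')_+$. Then $\phi\wedge\phi'=\phi-h$ and $\phi\vee\phi'=\phi'+h$. For $j\in J$ we use
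$$V_j(\phi\wedge\phi')+V_j(\phi\vee\phi')\le V_j(\phi)+V_j(\phi').$$
For $j\notin J$, the function $\phi'$ does not depend on coordinate $j$, so $V_j(\phi\wedge\phi')=V_j(\phi)-V_j(h)$. Expanding the squares gives

$$\mathcal E_g(\phi\wedge\phi')+\mathcal E^J_{g'}(\phi\vee\phi')\le\mathcal E_g(\phi)+\mathcal E^J_{g'}(\phi')+\mathbb E[(g-g')h]-\tau V_{[N]\setminus J}(h).$$

The last two terms sum to at most $0$, and $\phi'$ minimizes $\mathcal E^J_{g'}$. So $\phi\wedge\phi'$ minimizes $\mathcal E_g$, and therefore equals $\phi$.

**2.** Both $\mathbb Eh$ and $V(h)$ are integrals of the same quantities over the level sets of $h$. We may thus assume that $h$ is $\{0,1\}$-valued, with mean $\theta>0$. If $\tau V(h)\ge\theta$, there is nothing to prove. Otherwise $2\,\mathrm{Inf}(h)=V(h)<\theta/\tau$. Hypercontractivity and Jensen's inequality give

$$\theta^{1+\kappa}\ge\sum_R(1-\sigma)^{2|R|}\|h_R\|^2\ge\theta(1-\sigma)^{2\,\mathrm{Inf}(h)/\theta}\ge\theta(1-\sigma)^{1/\tau}.$$

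Hence $\theta\ge\theta_0=(1-\sigma)^{1/(\tau\kappa)}$. Put $\delta=\rho\theta_0/2$. By Friedgut's theorem, $h$ is within $\delta$ of a $\{0,1\}$-valued function of $d$ coordinates, for a constant $d$. Consequently $|\mathbb E[(g-\mathbb Eg)h]|\le2\delta\le\rho\theta$.

**3.** Call a $J$-cell *regular* if $|S^{J\cup R}-S^J|\le\delta$ on it for all $|R|\le d$. Start with $J=\emptyset$. While the irregular cells have total measure above $\rho^2$, add to $J$ a violating set $R$ for each of them.

A round adds at most $dk^{|J|}$ coordinates and raises $\|S^J\|^2$ by at least $\Delta=\rho^2\delta^2\mu_{\min}^d$. Let $K'$ bound the size of $J$ after $\lfloor1/\Delta\rfloor+1$ rounds. Densities on at most $K'$ coordinates are bounded by $1$, so the process stops before that. Let $J=J(S)$ be the final set.

Put $g^\pm=S^J\pm\rho$ on the regular cells and $g^\pm=S^J\pm1$ on the others. Define $\underline S=Pg^-$ and $\overline S=Pg^+$. Then $\|\overline S-\underline S\|\le\|g^+-g^-\|\le3\rho$.

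Now let $I\supseteq J$ with $|I|\le K$. Apply part 2 to $S^I$ inside each regular cell, and use $S^I\le g^+$ on the other cells. This gives $\mathbb E[(S^I-g^+)h]\le\tau V_{[N]\setminus J}(h)$ for all $h\ge0$. By part 1, $PS^I\le\overline S$. The lower bound follows in the same way after negation. This proves the claim.

We can now define the map. Assume $K\ge2K'$, and put $C'=\mu_{\min}^{-2K'}$. For $S,T\subseteq X_b$ and $I=J(S)\cup J(T)$, we have $S^I\le T^I+C'|S\setminus T|/s$. Applying $P$ gives $\underline S\le\overline T+C'|S\setminus T|/s$. Therefore the pointwise maximum

$$\max_{S\subseteq X_b}\bigl(\underline S-C'|S\setminus T|/s\bigr)$$

lies between $\underline T$ and $\overline T$. Let $AT$ be this maximum, truncated to $[0,1]$. Property 1 holds with constant $C'$, by the triangle inequality for $|S\setminus T|$. Moreover, for every $J\supseteq J(T)$ with $|J|\le K$,

$$|AT-T^J|\le(\overline T-\underline T)+|PT^J-T^J|, \tag{4}$$

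and the right side is a $J$-junta.

To make the last term small, we vary $\tau$ and use the pigeonhole argument familiar from strong regularity [1]. Let $M=\lceil kn/\rho^3\rceil$ and $K_0=1$. For $t=1,\dots,M$, let $A_t$ be the map for $\tau_t=\rho^2/(2K_{t-1})$, with constants $K'_t$ and $C'_t$, and put $K_t=K_{t-1}+knK'_t+1$. Take $K=K_M$ and $C=\max_tC'_t$.

Given the family, the quantity $\max_{|J|\le K_t}\sum_S\|S^J\|^2$ is nondecreasing in $t$ and lies in $[0,kn]$. It grows by more than $\rho^2$ for at most a $\rho$ fraction of the indices $t$. For those indices, take $J_t=\{j\}$ and $w_{t,S}=1$.

For any other $t$, let $I$ attain the maximum for $K_{t-1}$. Let $J_t$ be the union of $I$, $\{j\}$ and the sets $J(S)$ for the parameter $\tau_t$, over all $S$ in the family. Then $|J_t|\le K_t$, so by orthogonality $\|S^{J_t}-S^I\|\le\rho$ for each $S$. By (3),

$$\|PS^{J_t}-S^{J_t}\|\le2\rho+\|PS^I-S^I\|\le3\rho .$$

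Thus (4) supplies $w_{t,S}$ with mean at most $6\rho$. The average over all $t$ is at most $7\rho=\eta$. $\square$

**Proposed marginals.** Fix a scale $r\in(0,1)$ with $n^2r^\kappa\le\sigma$, and apply Lemma 3.2 with $\eta=\sigma r/n^2$. For $S\subseteq X$, write $S_b=S\cap X_b$ and

$$\alpha(S)=\bigl(A_tS_1(y^1),\dots,A_tS_n(y^n)\bigr),$$

where $t$ is uniform in $[M]$. For bidder $i$ with input $z$, and for $e\in X_b$, define

$$\Phi_{i,z}(S)=s\,\mathbb E_t\mathbb E_z\,F_i(\alpha(S)),\qquad \lambda_e(S)=\mathbb E_t\mathbb E_z\bigl[\partial_bF_i(\alpha(S))\mid y^b=x(e)\bigr].$$

We think of $\Phi=\Phi_{i,z}$ as the intended value and of $\lambda_e$ as the intended marginal value. Clearly $\lambda_e(S)\in[0,1]$, and it does not depend on whether $e\in S$. By (1) and Lemma 3.2(1),

$$\lambda_e(T)\le a\lambda_e(S)\qquad\text{for } S\subseteq T, \tag{5}$$

$$|\lambda_e(S)-\lambda_e(T)|\le C|S\triangle T|/s\qquad\text{for all } S,T. \tag{6}$$

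**Lemma 3.3.**

1. *Let $U\subseteq W\subseteq X$ and $D=W\setminus U$, with $|D|\le rs$. Let $\mathrm{osc}_e$ be the largest minus the smallest value of $\lambda_e(S)$ over $U\subseteq S\subseteq W$. Then $\sum_{e\in D}\mathrm{osc}_e\le3\sigma rs$.*
2. *If $|S\triangle T|\le rs$, then $\bigl|\Phi(T)-\Phi(S)-\sum_e(1_T(e)-1_S(e))\lambda_e(S)\bigr|\le4\sigma rs$.*
3. *We have $0\le\Phi(\emptyset)\le\sigma s$. On a close input, every allocation $(S^{(i)})$ satisfies $\sum_i\Phi_{i,z_i}(S^{(i)})\le(\mathrm{OPT}(f)+O(\sigma))s$. On a planted input, this sum is at least $(\mathrm{LP}(f)-O(\sigma))s$ for some allocation.*

*Proof.* Write $J=J_t$ for the sets given by Lemma 3.2(2). If a function of $y^1,\dots,y^n$ involves only the coordinates in $J$, its conditional expectation given $y^b$ is a $J$-junta. So (2) applies to it.

**1.** Use the family of all $U_c$ and $W_c$. By monotonicity, $A_tS_c$ stays between $A_tU_c$ and $A_tW_c$. These differ by at most $g_c=D_c^J+w_{t,U_c}+w_{t,W_c}$. Hence, for $e\in X_b$,

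$$\mathrm{osc}_e\le\sum_{c\ne b}\mathbb E_t\mathbb E_z[g_c(y^c)\mid y^b=x(e)].$$

Each $D_b^J$ is $[0,1]$-valued with mean at most $r$. By (2) and Lemma 3.1(1),

$$\sum_{e\in D}\mathrm{osc}_e\le s\sum_{b\ne c}\mathbb E_t\mathbb E_z[D_b^J(y^b)g_c(y^c)]\le sn^2(r^{1+\kappa}+2\eta)\le3\sigma rs.$$

**2.** Let $D=S\triangle T$, and use the family of all $S_c$ and $T_c$. Replace $A_tS_c$ and $A_tT_c$ by $S_c^J$ and $T_c^J$ throughout. This changes each of $\Phi(S)$ and $\Phi(T)$ by at most $n\eta s$. By (2), it changes the sum over $e$ by at most $n^2\eta s$. These errors total at most $3\sigma rs$.

After the replacement, (2) shows that the expression inside the absolute value is $s$ times the expected first-order Taylor remainder of $F_i$ between the points $(S_b^J(y^b))_b$ and $(T_b^J(y^b))_b$. Since $F_i$ is multilinear, the remainder is at most $\sum_{b\ne c}D_b^J(y^b)D_c^J(y^c)$ in absolute value. Its contribution is at most $sn^2r^{1+\kappa}\le\sigma rs$.

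**3.** Replacing the maps $A_t$ by densities changes each value of $\Phi$ by at most $n\eta s\le\sigma s$. This gives the bound on $\Phi(\emptyset)$. For an allocation, make the replacement using the family of all $kn$ sets $S^{(i)}_b$.

On a close input, Lemma 3.1(2) lets us replace every $z_i$ by $z_1$, at a cost of $k\sigma s$. All bidders are then evaluated at the same points $y^1,\dots,y^n$. For each $b$, the densities of the disjoint sets $S_b^{(i)}$ sum to at most $1$ at $y^b$. Give item $b$ to the bidders with these probabilities, independently over $b$. This is a random allocation of the gap instance, and its expected welfare is the sum of the values $F_i$. So that sum is at most $\mathrm{OPT}(f)$.

On an input planted at $j$, take $S^{(i)}=\{e:x(e)_j=i\}$ and require $j\in J$. The density of $S_b^{(i)}$ is at least $1-2\sigma$ wherever $y^b_j=i$. Hence

$$\Phi_{i,z_i}(S^{(i)})\ge s\,\mathbb E_{z_i}f_i(\{b:y_j^b=i\})-O(\sigma)s .$$

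Since $z_{ij}=u_i$, the set on the right is bidder $i$'s LP bundle, except with probability at most $(n+1)\sigma$. Sum over $i$. $\square$

It remains to integrate the proposed marginals. Their sum along a closed walk need not vanish. However, a substantial error arises only when the walk backtracks within a certain range of scales. We average constructions whose ranges are disjoint, so that the errors telescope. This use of length is borrowed from coarse differentiation in metric geometry [6].

*Proof of Lemma 2.4.* Choose powers of $1/2$, denoted $1>r_0\ge r_1\ge\dots\ge r_L$, as follows. Take $r_0$ with $n^2r_0^\kappa\le\sigma$. Given $r_{\ell-1}$, let $K^{(\ell)}$ and $C^{(\ell)}$ be the constants of the construction above for $r=r_{\ell-1}$, and take $r_\ell\le\sigma/C^{(\ell)}$. None of these constants depends on $N$ or $s$.

Let $s$ be a large multiple of $s_0=1/r_L$, and put $h_\ell=r_\ell s$. Take a $K$-sample with $K=\max_\ell K^{(\ell)}$ and $N=2^{\Omega(s)}$. Fix $i$ and $z$. Let $\Phi^\ell$ and $\lambda^\ell$ be the functions for $r=r_{\ell-1}$, and let $\bar\Phi$ and $\bar\lambda$ be their averages over $\ell\in[L]$.

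A *walk* is a sequence of bundles in which each step adds an item, removes an item, or does nothing. The *work* of $\lambda$ along a walk is the sum of $\lambda_e(S)$ over the steps that add $e$ to the current bundle $S$, minus the corresponding sum over removals.

**Claim.** *Along a walk from $S$ to $T$ whose length $\Lambda$ is a multiple of $h_0$, the work of $\bar\lambda$ is within $9\sigma\Lambda$ of $\bar\Phi(T)-\bar\Phi(S)$.*

Cut the walk into consecutive pieces of $h_\ell$ steps. Let $d_\ell$ be the sum of the Hamming distances between the endpoints of these pieces. Then $0\le d_0\le\dots\le d_L\le\Lambda$.

Fix $\ell\ge1$ and a piece of $h_{\ell-1}$ steps, from $S'$ to $T'$. Let $D$ be the set of items that it touches. Then $|D|\le h_{\ell-1}$, and all its bundles lie between $S'\setminus D$ and $S'\cup D$. Define $\mathrm{osc}_e$ for $\lambda^\ell$ on this interval. We estimate the work of $\lambda^\ell$ along the piece in three steps.

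First, in each subpiece of $h_\ell$ steps, evaluate $\lambda^\ell$ at the initial bundle of the subpiece. By (6), this changes the work by at most $\sigma h_{\ell-1}$. Additions and removals within a subpiece now cancel. Item $e$ is left with one term for each subpiece whose endpoints differ in $e$. Let $c_e$ be the number of these terms. Their signs sum to $\xi_e=1_{T'}(e)-1_{S'}(e)$.

Second, evaluate all the remaining terms at $S'$. Since $\mathrm{osc}_e\le1$ and $|\xi_e|\le\min(1,c_e)$, the error for item $e$ is at most

$$c_e\,\mathrm{osc}_e\le\mathrm{osc}_e+(c_e-|\xi_e|).$$

By Lemma 3.3(1), the terms $\mathrm{osc}_e$ sum to at most $3\sigma h_{\ell-1}$ over $e\in D$.

Third, what remains is $\sum_e\xi_e\lambda^\ell_e(S')$. By Lemma 3.3(2), it is within $4\sigma h_{\ell-1}$ of $\Phi^\ell(T')-\Phi^\ell(S')$.

Summed over all items and pieces, the terms $c_e-|\xi_e|$ give exactly $d_\ell-d_{\ell-1}$. So the work of $\lambda^\ell$ along the whole walk is within $8\sigma\Lambda+d_\ell-d_{\ell-1}$ of $\Phi^\ell(T)-\Phi^\ell(S)$. Averaging over $\ell$ gives an error of at most $8\sigma\Lambda+\Lambda/L=9\sigma\Lambda$. This proves the claim.

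Give each step a cost equal to its $\bar\lambda$-work plus $9\sigma$. No closed walk has negative cost, as we see by repeating it $h_0$ times and applying the claim. Let $G(S)$ be the minimum cost of a walk from $\emptyset$ to $S$. Then $G(\emptyset)=0$. Considering the steps from $S$ to $S\cup\{e\}$ and back, we get

$$|G(e\mid S)-\bar\lambda_e(S)|\le9\sigma\qquad\text{for all } e\notin S. \tag{7}$$

Now add the items of $S$ one at a time, and pad the walk to length $ns$, which is a multiple of $h_0$. The claim, (7) and the bound on $\bar\Phi(\emptyset)$ show that $|G(S)-\bar\Phi(S)|=O(\sigma)s$.

Let $G'$ be $G$ rounded down to a multiple of $\sigma$, so that (7) holds for $G'$ with error $10\sigma$. Finally, define

$$v_{i,z}(S)=G'(S)+\vartheta|S|,\qquad \vartheta=\sigma\Bigl\lceil10\,\frac{a+1}{a-1}\Bigr\rceil .$$

This is the only step that needs $a>1$. The function $v=v_{i,z}$ is normalized, and it is monotone because $\vartheta\ge10\sigma$. For $S\subseteq T$ and $e\notin T$, inequality (5) gives

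$$v(e\mid T)\le a\bar\lambda_e(S)+10\sigma+\vartheta\le a\bigl(\bar\lambda_e(S)-10\sigma+\vartheta\bigr)\le a\,v(e\mid S).$$

So $v$ is $a$-submodular. It is within $O(\sigma)s$ of $\bar\Phi$ everywhere, and its values are multiples of $\sigma$.

Lemma 3.3(3) holds for every $\ell$, with the same allocation in the planted case. It therefore holds for the valuations $v_{i,z_i}$, with error $O(\sigma)s$. Taking $L$ large makes this error less than $\zeta s$. $\square$

## 4 Demand-Query Complexity of Nearly Submodular Welfare Maximization

Here we show that Theorem 2.1 is tight. Values are assumed to be rationals of polynomial bit length.

**Theorem 4.1.** *Fix $k\ge2$, $a>1$ and $\beta>0$. There is a randomized $(\gamma(k,a)-\beta)$-approximation for $k$ bidders with $a$-submodular valuations that uses polynomially many demand queries. Moreover, $\lim_{a\downarrow1}\gamma(k,a)=\gamma(k,1)$.*

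The proof folds the instance to constant size, in the spirit of Raghavendra and Steurer [18].

*Proof.* Fix a small $\delta>0$ and put $t=\lceil\delta^{-3}\rceil$. Solve the configuration LP, and draw $t$ independent bundles from each bidder's distribution. Group the items by their membership in these $kt$ bundles. Let $v'$ be the instance whose items are the resulting groups, of which there are at most $2^{kt}$. Adding a group one item at a time shows that $v'$ is $a$-submodular. We claim that

$$\mathbb E\,\mathrm{LP}(v')\ge(1-(a+2)\delta)\,\mathrm{LP}(v). \tag{8}$$

Call an item *heavy* if it lies in more than $(1+\delta)t+1$ sampled bundles. Condition on one sampled bundle $S$. The number of other bundles containing a given item is a sum of independent indicators with mean at most $t$. By Chebyshev's inequality, the item is heavy with probability at most $1/(\delta^2t)\le\delta$.

Order $S$, and let $S_{<e}$ be the set of its items preceding $e$. Delete the heavy items and restore them in this order. Restoring $e$ gains at most $a\,v_i(e\mid S_{<e})$. So the deletion loses at most $a\delta\,v_i(S)$ in expectation. The pruned bundles are unions of groups, and giving each of them weight $1/((1+2\delta)t)$ is feasible for the LP. This proves (8).

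The algorithm solves $v'$ by exhaustive search. This takes a constant number of value queries, which demand queries can simulate [3]. The welfare obtained is $\mathrm{OPT}(v')\ge\gamma(k,a)\mathrm{LP}(v')$. Since $\mathrm{LP}(v)\ge\mathrm{OPT}(v)$, the first statement follows from (8).

For the second, the limit $\gamma^*$ exists by monotonicity and is at most $\gamma(k,1)$. Take a sequence of instances with parameters $a\le2$ tending to $1$ and ratios $\mathrm{OPT}/\mathrm{LP}$ tending to $\gamma^*$. By (8), each has a grouping that increases its ratio by a factor of at most $1/(1-4\delta)$.

Pad the grouped instances to $2^{kt}$ items and scale them to have LP value $1$. All their values then lie in $[0,1]$, so a subsequence converges. The limit is submodular, and $\mathrm{OPT}$ and $\mathrm{LP}$ are continuous. Hence $\gamma(k,1)\le\gamma^*/(1-4\delta)$. Let $\delta\to0$. $\square$

## 5 Open Questions

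Two questions remain.

- Does Theorem 2.1 hold for $a=1$? When the gap instance is submodular, our proposed marginals are exactly decreasing. The only loss is the error in (7), which we absorb using $a>1$. We do not know whether the resulting valuations are close to submodular ones. A negative answer would mean that the optimal ratio in the general-query model is discontinuous at $a=1$.

- What is $\gamma(k,a)$? For two submodular bidders, [9] gives $13/17\le\gamma(2,1)\le5/6$. It would also be interesting to let $k$ grow with $m$. The constants in both of our theorems deteriorate very quickly with $k$, and the exponent in Theorem 2.1 also deteriorates as $\beta\to0$ or $a\to1$.
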